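\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf
A Short Proof of Greedy Optimality for Risky Package Deliveries Over Multiple Epochs
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A robot makes round trips from a depot over several epochs, earning a reward for each delivery and risking its own permanent loss. Wilson, Hudack and Sundaram showed that optimal plans are greedy in the ratio of reward to risk. We give a short, self-contained proof. In expectation, a plan earns the ratio of the trip on which the robot is lost, less the replacement cost. If the fatal trips of an epoch are sampled in advance, the greedy order obtains the best possible payoff on every sample. This settles both the order and the choice of packages for a finite horizon. For an infinite horizon in which every trip carries some risk, the same identity shows that it is optimal to repeat a package of largest ratio if that ratio exceeds the replacement cost, and to stay at the depot otherwise. The proof uses no interchange argument and no theory of Markov decision processes. Riskless trips are handled by a short reduction.
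\end{abstract}

\section{INTRODUCTION}

A robot that delivers supplies through a dangerous region stakes all of its future deliveries on each trip. Wilson, Hudack and Sundaram \cite{WHS} modeled this tradeoff with $n$ packages that are restocked in each of $K$ epochs, and they solved the model using a reward-to-risk ratio. For finite $K$, the robot should take the packages in non-increasing order of ratio, down to a threshold equal to its replacement cost plus the value of the remaining epochs. For infinite $K$, it should take only the best package, provided that this package is worth taking at all. Their finite horizon proof consists of three local arguments, which swap, insert and remove a package. Their infinite horizon proof shows that the reward is finite, builds a Markov decision process with exponentially many states, invokes an existence theorem for stationary policies, and then optimizes over stationary plans.

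The ordering problem within one epoch is classical. It is an instance of Kadane's quiz show problem \cite{Kadane}, which is usually solved by interchanging adjacent items, and it also arises in scheduling on a machine that can fail \cite{Stadje,Agnetis}. Agnetis et al.\ \cite{Agnetis} solve it by maximizing a linear function of the failure probabilities over a polymatroid. Our Lemma~\ref{lem:identity} is this linear expression, which appears with a payment on failure in \cite[Sec.~3]{Yao}. A separate line of work proves index rules by replacing the true rewards with a surrogate that has the same mean and that the index rule maximizes on every sample. This idea is due to Weber \cite{Weber}. The version closest to ours is the treatment of Pandora's box by Kleinberg, Waggoner and Weyl \cite{KWW}, and \cite{ST} gives a survey.

In this paper, we apply the surrogate idea to the delivery problem. The surrogate is the ratio of the trip on which the robot is lost. The comparison that remains is that a member of a finite set is at most its maximum. We use no result from the works above.

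The resulting proof is simpler than the earlier ones in two ways. First, one inequality determines both which packages to take and in what order, so it replaces the interchange or polymatroid step together with the insertion and removal steps. Second, the infinite horizon problem reduces to bounding a weighted average, and stationarity is never needed as an intermediate step. The ingredients are known, and our contribution is the short proof that they give for the results of \cite{WHS}. We also recover the running times of \cite{WHS}, under cost conventions stated in Corollaries~\ref{cor:time} and~\ref{cor:hetero}.

\section{Problem Formulation}

We use the model of \cite{WHS}. Package $i\in\{1,\ldots,n\}$ pays $r_i\ge0$ on delivery. Delivering it takes one \emph{cycle}, from the depot to its destination and back. The agent survives each of the two legs with probability $\rho_i\in[0,1]$, independently of all other legs. Losing the agent costs $\theta\ge0$ and ends the mission.

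For a finite sequence of cycles $L=(i_1,\ldots,i_q)$, the probability of surviving the first $j$ is $S_j=\rho_{i_1}^2\cdots\rho_{i_j}^2$. We put $S_0=1$ and $S(L)=S_q$. The expected reward of $L$ is
\begin{equation}
 v(L)=\sum_{j=1}^{q} r_{i_j}\rho_{i_j}S_{j-1}-\theta\,(1-S(L)).
 \label{eq:v}
\end{equation}
For a concatenation of two sequences, this gives
\begin{equation}
 v(LL')=v(L)+S(L)\,v(L').
 \label{eq:concat}
\end{equation}
A \emph{list} is a possibly empty sequence of distinct packages. A \emph{plan} assigns a list $\mathcal C_h$ to each epoch $h$.

\begin{problem}[Finite Horizon]
\label{prob:finite}
Find a plan that maximizes
\begin{equation}
 \sum_{h=1}^{K} v(\mathcal C_h)\prod_{l<h}S(\mathcal C_l)
 =v(\mathcal C_1\mathcal C_2\cdots\mathcal C_K).
 \label{eq:objective}
\end{equation}
\end{problem}

Let $V_h$ be the best expected reward from epoch $h$ onward for an agent that is still alive, with $V_{K+1}=0$. By (\ref{eq:concat}) and $S(L)\ge0$,
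\begin{equation}
 V_h=\max_{\text{lists }L}\,\bigl[v(L)+S(L)V_{h+1}\bigr],
 \label{eq:bellman}
\end{equation}
and a plan that uses a maximizer in every epoch is optimal. The empty list shows that $V_h\ge V_{h+1}\ge0$.

\section{Optimal Package Delivery Plans}

Until Section~\ref{sec:riskless} we assume that every $\rho_i<1$, so that the ratio of \cite{WHS} is defined.

\begin{definition}[Reward-to-Risk Ratio]
The ratio of package $i$ is $\gamma_i=r_i\rho_i/(1-\rho_i^2)$.
\end{definition}

The ratio can be read as an insurance payment. The expected reward is unchanged if deliveries pay nothing and the dispatcher instead receives $\gamma_i$ when the agent is lost on cycle $i$.

\begin{lemma}
\label{lem:identity}
For a finite sequence $L=(i_1,\ldots,i_q)$, let $\lambda_j=(1-\rho_{i_j}^2)S_{j-1}$ be the probability that the agent is lost on the $j$-th cycle. Then
\begin{equation}
 v(L)=\sum_{j=1}^{q}\lambda_j(\gamma_{i_j}-\theta).
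 \label{eq:identity}
\end{equation}
\end{lemma}
\begin{proof}
In (\ref{eq:v}), we have $r_{i_j}\rho_{i_j}S_{j-1}=\lambda_j\gamma_{i_j}$ and $1-S(L)=\sum_j\lambda_j$.
\end{proof}

\subsection{Ordering and Selection of Cycles}

\begin{definition}[Greedy List]
A list is \emph{greedy for $u$} if it is in non-increasing order of ratio, contains every package with $\gamma_i>u$, and contains no package with $\gamma_i<u$.
\end{definition}

The following theorem contains Lemmas 1--3 and Corollary 1 of \cite{WHS}.

\begin{theorem}
\label{thm:finite}
Suppose that every $\rho_i<1$. Let $V\ge0$ and $u=\theta+V$. A list $L$ maximizes $v(L)+S(L)V$ if and only if it is greedy for $u$. In particular, Problem~\ref{prob:finite} is solved by using, in each epoch $h$, a list that is greedy for $\theta+V_{h+1}$.
\end{theorem}
\begin{proof}
Mark each package $i$ as \emph{fatal} independently with probability $1-\rho_i^2$, and let $D$ be the set of fatal packages. Let $X_L$ be the ratio of the first fatal package in $L$, or $u$ if $L$ has none. The first fatal package is in position $j$ with probability $\lambda_j$, and there is none with probability $S(L)=1-\sum_j\lambda_j$. So Lemma~\ref{lem:identity} gives
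\begin{equation*}
 \theta+v(L)+S(L)V=\sum_j\lambda_j\gamma_{i_j}+S(L)u=\mathbb E[X_L].
\end{equation*}
For every $D$ we have
\begin{equation}
 X_L\le M:=\max\bigl(\{u\}\cup\{\gamma_i:i\in D\}\bigr),
 \label{eq:key}
\end{equation}
and $M$ does not depend on $L$. If $L$ is greedy, then it lists every ratio above $u$, none below $u$, and larger ratios first, so $X_L=M$ for every $D$. Hence greedy lists are maximizers.

For the converse, it suffices to give, for each non-greedy $L$, a set $D$ of positive probability on which $X_L<M$. Let $Z$ be the set of packages with $\rho_k=0$. These have ratio $0$, and every $D\supseteq Z$ has positive probability.
\begin{itemize}
\item If $L$ omits $i$ with $\gamma_i>u$, take $D=Z\cup\{i\}$. Then $X_L\le u<M$.
\item If $L$ contains $i$ with $\gamma_i<u$, take $D=Z\cup\{i\}$. Then $X_L\le\gamma_i<M$.
\item If $L$ puts $i$ before $j$ with $\gamma_i<\gamma_j$, take $D=Z\cup\{i,j\}$. Then $X_L\le\gamma_i<M$.
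\end{itemize}
The last assertion follows from (\ref{eq:bellman}).
\end{proof}

It remains to compute the thresholds. Number the packages so that $\gamma_1\ge\cdots\ge\gamma_n$.

\begin{corollary}
\label{cor:nested}
Let $q_h$ be the number of packages with $\gamma_i>\theta+V_{h+1}$. The plan $\mathcal C_h=(1,\ldots,q_h)$ is optimal, and $q_1\le q_2\le\cdots\le q_K$.
\end{corollary}
\begin{proof}
These lists are greedy, and $V_h$ is non-increasing in $h$.
\end{proof}

Algorithm~\ref{alg:main} is the algorithm of \cite{WHS}, written with prefix sums.

\begin{algorithm}[h]
\KwIn{$K$, $\theta$, and $(r_i,\rho_i)$ for $i=1,\ldots,n$}
\KwResult{An optimal plan $\mathcal C_h=(1,\ldots,q_h)$}
Sort the packages so that $\gamma_1\ge\cdots\ge\gamma_n$\;
$A_0\leftarrow0$, $S_0\leftarrow1$\;
\For{$m=1,\ldots,n$}{
 $A_m\leftarrow A_{m-1}+r_m\rho_mS_{m-1}$\;
 $S_m\leftarrow\rho_m^2S_{m-1}$\;
}
$u\leftarrow\theta$, $m\leftarrow n$\;
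\For{$h=K,K-1,\ldots,1$}{
 \lWhile{$m>0$ and $\gamma_m\le u$}{$m\leftarrow m-1$}
 $q_h\leftarrow m$, $u\leftarrow A_m+S_mu$\;
}
\caption{Finite Horizon Plan}
\label{alg:main}
\end{algorithm}

\begin{corollary}
\label{cor:time}
Algorithm~\ref{alg:main} finds an optimal plan in $O(n\log n+K)$ arithmetic operations and comparisons. If logarithms, powers and ceilings also have unit cost, then the same plan can be found in $O(n\log n)$ operations, reported as at most $n+1$ blocks of epochs with equal lists.
\end{corollary}
\begin{proof}
By (\ref{eq:v}), (\ref{eq:bellman}) and Corollary~\ref{cor:nested},
\begin{equation*}
 \theta+V_h=A_{q_h}+S_{q_h}(\theta+V_{h+1}).
\end{equation*}
By induction, iteration $h$ therefore starts with $u=\theta+V_{h+1}$ and finds the correct $q_h$. The index $m$ decreases at most $n$ times in total, which gives the first bound.

For the second, we perform all iterations with the same $m$ at once. Consider the state just after the while loop. If $m=0$, then $m$ never changes again. Otherwise $\gamma_m>u\ge0$, so $0<S_m<1$. The number $g=A_m/(1-S_m)$ is the average of $\gamma_1,\ldots,\gamma_m$ with weights proportional to $\lambda_1,\ldots,\lambda_m$, so $g\ge\gamma_m$. After $s$ updates, the threshold is $g-S_m^s(g-u)$. It never reaches $\gamma_m$ if $g=\gamma_m$, and otherwise first does so at
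\begin{equation*}
 s=\left\lceil\frac{\log\bigl((g-\gamma_m)/(g-u)\bigr)}{\log S_m}\right\rceil .
\end{equation*}
Thus each block, cut off at epoch $1$ if necessary, takes $O(1)$ operations.
\end{proof}

\begin{corollary}
\label{cor:hetero}
Suppose that epoch $h$ has its own set $\mathcal T_h$ of packages. Then Theorem~\ref{thm:finite} holds with lists drawn from $\mathcal T_h$. An optimal plan can be found in $O(Kn+n\log n)$ operations if all the $\mathcal T_h$ lie in one pool of $n$ packages, and in $O(Kn\log n)$ operations if they are arbitrary sets of size at most $n$.
\end{corollary}
\begin{proof}
Equation (\ref{eq:bellman}) still holds, and the first part of Theorem~\ref{thm:finite} concerns a single epoch. Sort the pool once, or else sort each $\mathcal T_h$. One scan per epoch then gives $\mathcal C_h$ and $V_h$ from $V_{h+1}$.
\end{proof}

\subsection{Infinite Horizon Package Delivery}

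We return to a fixed, nonempty set of packages, and write $\gamma_{\max}=\max_i\gamma_i$.

\begin{problem}[Infinite Horizon]
Find a plan that maximizes the sum in (\ref{eq:objective}) with $K=\infty$.
\end{problem}

\begin{theorem}
\label{thm:infinite}
Suppose that every $\rho_i<1$. Every infinite horizon plan has a finite expected reward, and the optimal value is $\max(\gamma_{\max}-\theta,0)$. If $\gamma_{\max}\le\theta$, the empty plan is optimal. If $\gamma_{\max}>\theta$, a plan is optimal if and only if it has infinitely many cycles and all of them have ratio $\gamma_{\max}$. In that case it is optimal to deliver only one fixed package of ratio $\gamma_{\max}$ in every epoch. In both cases, an optimal stationary plan can be found in $O(n)$ operations.
\end{theorem}
\begin{proof}
Concatenate the lists of the plan into $i_1,i_2,\ldots$. Applying Lemma~\ref{lem:identity} to the first $K$ epochs and letting $K\to\infty$ shows that the expected reward is
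\begin{equation*}
 \sum_j\lambda_j(\gamma_{i_j}-\theta),
 \qquad \lambda_j\ge0,\quad\sum_j\lambda_j\le1 .
\end{equation*}
This sum converges absolutely and is at most $\max(\gamma_{\max}-\theta,0)$. If $\gamma_{\max}\le\theta$, the empty plan attains the bound.

If $\gamma_{\max}>\theta$, the bound is attained exactly when $\sum_j\lambda_j=1$ and $\gamma_{i_j}=\gamma_{\max}$ whenever $\lambda_j>0$. Packages of ratio $\gamma_{\max}$ have $0<\rho_i<1$. So the first cycle of smaller ratio, if there is one, has $\lambda_j>0$. If there is none, then the agent is lost with probability one exactly when there are infinitely many cycles. Finally, one scan finds a package of ratio $\gamma_{\max}$.
\end{proof}

The comparison with $\theta$ is left implicit in \cite[Cor.~5]{WHS}, but it is needed. With a single package, $r_1=1$, $\rho_1=1/2$ and $\theta=1$, delivering forever earns $-1/3$.

\subsection{Riskless Cycles}
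\label{sec:riskless}

The model also allows $\rho_i=1$. Such a package has no effect if $r_i=0$, and we discard it. Otherwise we call it \emph{riskless} and set $\gamma_i=\infty$.

\begin{corollary}
With these conventions, Theorem~\ref{thm:finite} and Corollaries~\ref{cor:nested}--\ref{cor:hetero} hold for all $\rho_i\in[0,1]$. If a riskless package exists, then repeating it is optimal for the infinite horizon and earns $+\infty$.
\end{corollary}
\begin{proof}
Let $R$ be the total reward of the riskless packages, and let $L'$ be the list $L$ with them removed. By (\ref{eq:v}), $S(L)=S(L')$ and $v(L)\le v(L')+R$. Equality holds exactly when $L$ begins with all the riskless packages. Applying Theorem~\ref{thm:finite} to $L'$ shows that the maximizers are again the greedy lists.

The corollaries follow as before, with one addition to the block computation. If $\gamma_m=\infty$, then $m$ never changes again. If $m\ge1$ and $\gamma_m<\infty$, then the riskless packages only increase $A_m$, so $g\ge\gamma_m$ still holds. The last assertion is immediate.
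\end{proof}

\section{CONCLUSIONS AND FUTURE WORK}

The finite and infinite horizon results of \cite{WHS} both follow from crediting the dispatcher with the ratio of the cycle on which the agent is lost. Within an epoch, the greedy list maximizes this credit on every sample. Over an infinite horizon with no riskless package, the credit is at most $\gamma_{\max}$, and repeating a best package collects that amount with probability one. The argument relies on there being a single agent, so that only one loss matters. With several agents, it is natural to ask how closely a fixed assignment of packages can approach the corresponding sample-by-sample upper bound.

\end{document}
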